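# Markdown Pricing in Feature-Based Pool Markets with Unknown Noise: Exact Regret Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts one price to a pool of $n$ customers, who look at it at random times and leave once they buy. The price may never rise, and a customer's features are revealed only by her purchase. Earlier work obtains $O(\sqrt n)$ regret when the distribution of the valuation noise and the customers' attention rate are both known. We show that neither needs to be known, and we determine what it costs to learn them.

Prices range over an interval. One feature, with a known smooth distribution of full support, enters valuations with an unknown coefficient. The rest of the valuation has an arbitrary unknown law, subject only to tail bounds. Reweighting the buyers seen at two prices then recovers the whole demand curve at the parametric rate.

We prove matching upper and lower bounds, with no logarithmic gaps. The minimax regret of markdown policies is $\Theta(\sqrt n)$ for arbitrary noise. It falls to $\Theta(n^{2/5})$ when demand is regular, and price increases cannot improve this rate. When the attention rate is also unknown, it is $\Theta(n^{2/3}\log^{1/3}n)$. The lower bounds hold whenever the distinguished feature is log-concave. Regret can become linear if features are hidden, if the distinguished feature is bounded, or if prices are confined to a fixed ladder.

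**Keywords:** Dynamic pricing · Markdown pricing · Persistent customers · Semiparametric learning · Minimax regret

## 1 Introduction

A seller who only lowers prices must decide how long to hold a high price before she has seen any demand at a low one. In a pool market [6], the same customers return until they buy, so the right duration depends on the entire demand curve below the current price. Learning under a markdown constraint therefore requires extrapolation.

A recent manuscript [2] proposes that the features of buyers, observed after purchase, make this extrapolation possible. It proves $O(\sqrt n)$ regret for linear valuations with a known noise distribution, a known attention rate and a finite price ladder. However, a known noise distribution already reduces demand to a finite-dimensional family. With a single constant feature, for instance, the sales count at one price determines the whole curve. The result thus leaves open whether features can do the extrapolating on their own. The same manuscript lists continuous prices, unknown attention rates and continual updating as open problems.

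We show that features can do it. Suppose valuations have the form $V=\beta Z+W$, where $Z$ is a feature with a known distribution. Raising every customer's $Z$ by $s$ has the same effect on demand as cutting the price by $\beta s$. The seller cannot change $Z$, but she can simulate the change by reweighting the buyers she has already seen. This reveals the shape of the demand curve for any law of $W$. What remains is the exchange rate $\beta$ between features and money, which requires price variation, and the attention rate, which requires depletion of the pool.

We make four contributions. First, we give an estimator that uses only transactions at two adaptively chosen prices and recovers the demand curve and its slope at the parametric rate. The other features may enter valuations nonlinearly and may affect the noise.

Second, we analyze the markdown problem on a continuum of prices. Its solution never pauses: it declines at a speed bounded away from zero. This supplies free information about $\beta$, and it means that a small premature markdown is soon overtaken by the optimal path.

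Third, we determine the minimax regret of markdown policies in three settings. The benchmark is the best adaptive policy, monotone or not, that knows the model.

| Unknown | Demand | Minimax regret |
|---|---|---|
| coefficient, noise law | arbitrary | $\Theta(n^{1/2})$ |
| coefficient, noise law | regular | $\Theta(n^{2/5})$ |
| coefficient, noise law, attention rate | arbitrary or regular | $\Theta(n^{2/3}\log^{1/3}n)$ |

Fourth, we show why the model must differ from that of [2], which has bounded features and a ladder. Once the noise law is unknown, either restriction can force linear regret. So can hiding the features.

Section 2 discusses earlier work, and Section 3 states the model. Section 4 studies the benchmark. Section 5 gives the estimator and the policies, and Section 6 states the regret bounds. The appendices contain complete proofs.

## 2 Related Literature

**Pool markets.** Cui, Jia and Lavastida [6] introduce the pool model. They show that some markdown is optimal among nonadaptive policies and that revenue is concave in the price durations. Using a depletion-corrected estimator, they obtain $\tilde O(k^{2/3}n^{2/3})$ regret on $k$ prices without a markdown constraint. The closest work is [2], which adds post-purchase features and proves an $O(\sqrt n)$ upper bound, an $O(\log n)$ bound in favorable instances, and a local $\Omega(n^{1/3})$ lower bound. We take from it the observation model, the use of strong concavity to obtain a quadratic loss, and the idea of placing a hard instance where a high price is about to enter the optimal schedule. Its likelihood requires the noise law and is not available here.

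**Feature-based pricing with unknown noise.** For streams of customers with observed features, known log-concave noise permits logarithmic regret [9]. Unknown noise has been studied extensively [4, 7, 16, 18], and the minimax exponent is $2/3$ when its distribution function is Lipschitz [16]. These papers personalize prices, move them in both directions and observe rejections. Their benchmark is also personalized, so their rates are not directly comparable with ours. That an independent regressor with large support identifies a latent distribution is the special-regressor principle of Lewbel [14]. Lemma 1 is a version of that principle.

**Markdown constraints and uninformative prices.** In stream models, markdown regret is of order $n^{3/4}$ for unimodal Lipschitz revenue [10] and $\sqrt n$ for two-parameter families such as linear demand [11], up to logarithms. Our third policy uses the conservative price rule of [11]. Two of our lower bounds use a price at which two models cannot be distinguished, as in [3]. The role of price dispersion in estimating a slope appears in [13]. In stream models these effects produce the rate $\sqrt n$. The exponent $2/5$ arises here because the optimal price moves.

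**Demand with a state.** Our first-order condition is of the kind found in Kalish's control models of market saturation [12]. Agrawal, Yin and Zeevi [1] obtain the exponent $2/3$ for learning a parametric Bass model. There, as with our attention rate, one parameter becomes visible only after the state has moved.

## 3 Market Model and Reweighting

### 3.1 Market and observations

There are $n$ independent and identically distributed customers, and the horizon is $[0,T]$. A customer has features $X=(Z,U)$, where $Z$ is real and $U$ has any dimension. Her valuation is

$$V=\beta Z+W,\qquad Z\text{ and }W\text{ independent given }U. \tag{1}$$

We allow $W=-\infty$, which describes a customer who never buys. The seller knows the law $F$ of $X$. She knows neither $\beta$ nor the law of $W$ given $U$. The linear model $V=X^\top\theta+\varepsilon$ with unknown independent noise is a special case.

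Each customer checks the price at the times of an independent Poisson process of rate $\lambda\in[\lambda_1,\lambda_2]$, where $0<\lambda_1<\lambda_2$. She buys and leaves at the first check at which the price is at most $V$. The seller observes purchase times and the features of buyers, and nothing else.

**Assumption 1 (Feature coverage).** *We have $\mathbb EZ^2<\infty$. Given $U$, the feature $Z$ has a positive, twice continuously differentiable density $f(\cdot\mid U)$ on $\mathbb R$. For every $r>0$, the variable*
$$\Gamma_r=\max_{i\le2}\ \sup_{|s|\le r}\frac{|f^{(i)}(Z-s\mid U)|}{f(Z\mid U)}$$
*has a finite fourth moment.*

Nondegenerate jointly Gaussian features satisfy this assumption, as does a logistic $Z$ independent of $U$. It is in force everywhere except in Proposition 4(ii).

### 3.2 Instances and regret

Fix $K\ge1$. The class $\mathcal C$ consists of all instances of (1) with

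$$1/K\le\beta\le K,\qquad \mathbb E(W^+)^2\le K,\qquad \mathbb P(W\ge-K)\ge1/K. \tag{2}$$

Write $D(x)=\mathbb P(V\ge x)$ for the demand curve and $\varphi=-D'$ for the valuation density. Define the known weights $w_s(X)=f(Z-s\mid U)/f(Z\mid U)$.

**Lemma 1 (Reweighting).** *For all real $q$ and $s$,*
$$D(q-\beta s)=\mathbb E\big[w_s(X)\mathbf 1\{V\ge q\}\big]. \tag{3}$$
*The function $D$ is twice continuously differentiable. Uniformly over $\mathcal C$, the functions $\varphi$ and $\varphi'$ are bounded, $\varphi$ is bounded away from zero on each bounded interval, and $D(x)=O(x^{-2})$ as $x\to\infty$.*

Hence there is a number $\bar p\ge1$, the same for all instances, such that

$$xD(x)<e^{-\lambda_2T}D(1)\qquad\text{for all }x>\bar p. \tag{4}$$

Prices are chosen from $[0,B]$ for an arbitrary fixed $B\ge\bar p+1$. We will see that an informed seller never prices above $\bar p$, so the cap does not weaken the benchmark.

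Fix $\alpha\in(0,1]$. An instance is *regular* if its virtual value $\psi(x)=x-D(x)/\varphi(x)$ satisfies $\psi'\ge\alpha$ on $[0,B]$. This is strong regularity in the sense of [5], and it holds whenever $V$ has a log-concave density. Let $\mathcal C_{\rm reg}\subset\mathcal C$ be the set of regular instances.

A *policy* $\Pi$ is a price process that is predictable with respect to the observations and an independent random seed. It is a *markdown policy* if its paths are nonincreasing. Let $J_n(\Pi)$ be its expected revenue, and put

$$\operatorname{Regret}_n(\Pi)=\sup_{\Pi'}J_n(\Pi')-J_n(\Pi).$$

The supremum is over all policies and is taken for the true instance and attention rate.

Positive constants $c,C$ may change from line to line. They depend only on $F,K,B,T,\lambda_1,\lambda_2$ and $\alpha$, and on $\lambda$ when it is known. We take $n$ large throughout.

## 4 Markdown Benchmark

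A *path* is a measurable function $p:[0,T]\to[0,B]$. Let $R(p)$ be the expected payment of one customer who faces $p$. Put $R^*=\sup_pR(p)$ and $L(p)=R^*-R(p)$.

**Lemma 2 (One-customer representation).** *Let $p$ be the random path that $\Pi$ produces when only $N=n-1$ customers are present. Then $\operatorname{Regret}_n(\Pi)=n\,\mathbb EL(p)$.*

All probabilities concerning policies refer from now on to this market of $N$ customers.

For a path $p$, let $\tau(x)=|\{t:p_t>x\}|$ be the time it spends above $x$. Measure its price increases by

$$I(p)=\iint_{r<t}(p_t-p_r)^+\,dr\,dt.$$

Let $p^*$ be an optimal markdown path, with function $\tau^*$. We take $p^*$ right-continuous on $[0,T)$ and left-continuous at $T$. Define

$$a(x)=\int_0^xe^{-\lambda\tau^*(u)}du,\quad b(x)=\int_x^\infty e^{\lambda\tau^*(v)}\varphi(v)dv,\quad M=\lambda ab,\quad g=\max_{[0,B]}M-M. \tag{5}$$

Here $M(x)$ is the marginal value of time at price $x$, and we call $g(x)$ the *gap* of $x$. Cumulative sales and the opportunity cost of a sale are

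$$\sigma_t=\int_0^t\lambda e^{-\lambda(t-r)}D(p^*_r)\,dr,\qquad \kappa_t=\int_t^T\lambda e^{-\lambda(r-t)}p^*_r\,dr. \tag{6}$$

An unadorned $\|\cdot\|$ is the $L^2$ norm on $[0,B]$ or $[0,T]$.

**Proposition 1 (Optimal markdown).** *A unique markdown path $p^*$ attains $R^*$. It satisfies $g(p^*_t)=0$ for all $t$, and all zeros of $g$ lie in $[c,\bar p]$. Every path satisfies*
$$L(p)\ge\int_0^Tg(p_t)\,dt+c\|\tau-\tau^*\|^2+cI(p). \tag{7}$$
*Every markdown path satisfies*
$$L(p)\le\int_0^Tg(p_t)\,dt+C\|\tau-\tau^*\|^2\qquad\text{and}\qquad L(p)\le C\|p-p^*\|^2. \tag{8}$$
*For all $t$,*
$$D(p^*_t)-\sigma_t=(p^*_t-\kappa_t)\,\varphi(p^*_t)>0. \tag{9}$$
*Finally, there is a constant $c_*>0$, common to all instances, such that*
$$p^*_r-p^*_t\ge c_*(t-r)\qquad\text{for }r<t. \tag{10}$$

Next compare the true market with a second instance in $\mathcal C$ whose attention rate is $\hat\lambda\in[\lambda_1,\lambda_2]$. Hats refer to the second market. Put

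$$\epsilon=\|\hat D-D\|_{C^1[0,B]}+|\hat\lambda-\lambda|.$$

**Proposition 2 (Stability).**

*(i) Every markdown path $\hat p$ with $\hat R(\hat p)\ge\hat R(p^*)$ satisfies $\|\hat\tau-\tau^*\|\le C\epsilon$ and $L(\hat p)\le C\epsilon^2$. Moreover, $\|\hat g-g\|_\infty\le C\epsilon$.*

*(ii) If the true instance is regular, then $p^*$ is $C$-Lipschitz. If also $\hat\lambda=\lambda$, the optimal path $\hat p$ of the second market satisfies $\|\hat p-p^*\|_\infty\le C\epsilon$. The second market need not be regular.*

Appendix A proves Lemmas 1 and 2 and both propositions.

## 5 Learning from Buyer Features

### 5.1 Probes and fits

A *probe* is a deterministic interval $(t,t+\ell]$ on which a markdown policy holds a price $q$. The price may depend on the history up to $t$. With $\rho=1-e^{-\lambda\ell}$, the output of the probe is the function

$$\hat\Psi(s)=\frac1N\sum_{j\text{ bought by }t}w_s(X_j)+\frac1{N\rho}\sum_{j\text{ bought in }(t,t+\ell]}w_s(X_j),\qquad|s|\le KB. \tag{11}$$

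The first sum restores the customers who have already left. The second accounts for those who do not check during the probe. By (3), the target is $\Psi_q(s)=D(q-\beta s)$. The *error* of the probe is $e=\|\hat\Psi-\Psi_q\|_{C^1}+1/n$.

Suppose two probes at prices $q>q^\circ$ have outputs $\hat\Psi$ and $\hat\Psi^\circ$. Their *fit* is an instance $(\hat\beta,\hat D)$ in $\mathcal C$ that minimizes

$$\|\hat\Psi-\hat D(q-\hat\beta\,\cdot)\|_{C^1}+\|\hat\Psi^\circ-\hat D(q^\circ-\hat\beta\,\cdot)\|_{C^1}$$

to within $1/n$. We select it from a countable dense subset, which makes the choice measurable.

**Proposition 3 (Demand extrapolation).**

*(i) A probe of length $\ell\ge1/n$ satisfies $\mathbb Ee^4\le C(n\ell)^{-2}$.*

*(ii) For any two outputs with errors $e$ and $e^\circ$, the fit satisfies*
$$\|\hat D-D\|_{C^1[0,B]}\le C\,\frac{e+e^\circ}{q-q^\circ}.$$

The proof is in Appendix B.

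### 5.2 Three markdown policies

Each policy opens with two consecutive probes of length $\ell$, at the prices $B$ and $B-1$. Neither lies below any optimal price.

**Policy 1 (arbitrary noise).** Take $\ell=n^{-1/2}$. Fit the opening probes, compute the optimal path $\hat p$ of the fitted instance, and post $\hat p_t$ at all times $t>2\ell$.

**Policy 2 (regular demand).** Put $\delta=n^{-1/5}$, $\ell=\delta^3$, $t_k=2^k\delta$ and $\ell_k=2^{-k/2}\delta/4$. The *plan* is the optimal path of the most recent fit.

1. Fit the opening probes.
2. For each $k\ge0$ with $t_k<T$, freeze the price during $(t_k-\ell_k,t_k]$. Call this probe $k$, and call its price $q_k$.
3. At each $t_k<T$ with $k\ge1$, refit from probes $k-1$ and $k$ if $q_{k-1}-q_k\ge c_*t_k/4$. Otherwise keep the plan.
4. At any time $t$ outside the probes, post the infimum of the plan's price for time $t$ and all earlier posted prices.

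**Policy 3 (unknown attention rate).** Take $\ell=n^{-1/3}$ and $u_k=2^k(\log n/n)^{1/3}$. Let $k^*$ be the first index with $u_k\ge n^{-1/6}$. Put $r_k=C_0(n^{-1/6}+2^{-3k/2})$ for a large constant $C_0$. Starting from $q_0=B-1$, run the following stage for $k=0,\dots,k^*$.

1. Post $q_k$ for two intervals of length $u_k$, and record their sales counts $Y_1,Y_2$.
2. Let $\hat\lambda_k$ be the projection of $u_k^{-1}\log(Y_1/Y_2)$ onto $[\lambda_1,\lambda_2]$. Use $\lambda_1$ if a count is zero.
3. Fit the opening probes with $\hat\lambda_k$ in place of $\lambda$, and compute the gap $\hat g_k$ of the fitted market.
4. Let $q_{k+1}$ be the largest $x\le q_k$ with $\hat g_k(x)\le r_k$. If there is none, keep $q_k$.

After stage $k^*$, compute the best markdown path $\hat p:[0,T]\to[0,q_{k^*}]$ for the last fitted market. Post $\hat p_t$ at all remaining times $t$.

## 6 Regret Analysis

### 6.1 Upper bounds

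**Theorem 1 (Regret bounds).** *Under Assumption 1:*

*(i) If $\lambda$ is known, Policy 1 has regret at most $C\sqrt n$ on $\mathcal C$.*

*(ii) If $\lambda$ is known, Policy 2 has regret at most $Cn^{2/5}$ on $\mathcal C_{\rm reg}$.*

*(iii) For every $\lambda\in[\lambda_1,\lambda_2]$, Policy 3 has regret at most $Cn^{2/3}\log^{1/3}n$ on $\mathcal C$.*

An informal count explains the exponent $2/5$. Opening probes with $m$ sales cost about $m$ and give $m$ units of information about $\beta$. By time $t$, the optimal path has made about $nt$ sales over a price range of width $t$, which adds $nt^3$ units. The total cost is therefore about

$$m+\int_0^T\frac{n\,dt}{m+nt^3}\asymp m+(n/m)^{2/3},$$

and the best choice is $m=n^{2/5}$. The initial price error is then $\delta=n^{-1/5}$. It cannot be reversed, but by (10) the optimal path catches up within time $O(\delta)$, at a cost of order $n\delta^3=n^{2/5}$. Appendix C gives the proof. It also shows that in the linear model the seller need not be told which feature to use as $Z$.

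### 6.2 Matching lower bounds

**Theorem 2 (Optimality).** *Suppose in addition that the marginal density of $Z$ is log-concave. For all sufficiently large fixed $K$, the following hold.*

*(i) With $\lambda$ known, every markdown policy has regret at least $c\sqrt n$ on some instance in $\mathcal C$.*

*(ii) With $\lambda$ known, every policy, monotone or not, has regret at least $cn^{2/5}$ on some instance in $\mathcal C_{\rm reg}$.*

*(iii) Every markdown policy that is not given $\lambda$ has regret at least $cn^{2/3}\log^{1/3}n$ for some $\lambda\in\{\lambda_1,\lambda_2\}$ and some instance in $\mathcal C_{\rm reg}$.*

Parts (i) and (ii) stretch all valuations away from a price $x_0$. The stretch is invisible at $x_0$, yet it changes the optimal schedule. In (ii), $x_0$ is the optimal opening price. In (i), it is an isolated high price on the verge of being used. Part (iii) compares many slow customers with fewer fast ones. Appendix D contains the proofs.

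### 6.3 When learning fails

**Proposition 4 (Linear regret).** *Let $\lambda$ be known, and let $K$ and $B$ be large. In each case below, every markdown policy has regret at least $cn$ on some instance in $\mathcal C$.*

*(i) The policy and the benchmark are restricted to a suitable fixed ladder of two prices.*

*(ii) In place of Assumption 1, the feature $Z$ is bounded.*

*(iii) Buyer features are not observed, and the density of $Z$ is proportional to $e^{-z}$ for all large $z$.*

Some densities in (iii) satisfy Assumption 1. For them, revealing features after purchase lowers the minimax regret from order $n$ to $O(\sqrt n)$. The proof is in Appendix E.

## 7 Conclusion

Features observed after purchase can replace knowledge of the noise distribution. Once buyers are reweighted, the cost of learning is governed by two numbers: the monetary value of one feature and the attention rate. The attention rate is the more expensive of the two.

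Several questions remain. We assume that the feature distribution is known, and we have not studied the computational cost of the fit. Parts (i) and (iii) of Theorem 2 concern markdown policies, and we do not determine how much price increases help in those settings.

## A Benchmark Details

*Proof of Lemma 1.* Condition on $(U,W)$. Then $Z$ has density $f(\cdot\mid U)$, and multiplication by $w_s$ turns this into the density of $Z+s$. This proves (3).

Assumption 1 allows two differentiations of (3) in $s$. Hence $D$ is $C^2$, and both $\beta\varphi$ and $\beta^2|\varphi'|$ are at most $\mathbb E\Gamma_1$. The tail bound follows from $\mathbb E(V^+)^2\le2K^2\mathbb EZ^2+2K$.

By (2) and Markov's inequality, $-K\le W\le2K$ with probability at least $3/(4K)$. Given a bounded interval $J$, there is an $r$ such that $|v-W|/\beta\le r$ on this event for all $v\in J$. Choose $m>0$ so that $\min_{|z|\le r}f(z\mid U)\ge m$ with probability at least $1-1/(4K)$. On both events, the conditional density of $V$ is at least $m/K$ on $J$. Thus $\varphi\ge m/(2K^2)$ on $J$. $\square$

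*Proof of Lemma 2.* Run $\Pi$ on the first $N$ customers. The resulting path $p$ is independent of customer $n$. She is invisible until she buys, so the prices in the full market agree with $p$ up to and including her purchase time. Her expected payment is therefore $\mathbb ER(p)$. By exchangeability, $J_n(\Pi)=n\mathbb ER(p)$. Deterministic paths are policies, so $\sup_{\Pi'}J_n(\Pi')=nR^*$. $\square$

*Proof of Proposition 1.*

**Step 1: Revenue as a function of $\tau$.** Let a customer keep checking after she buys. She pays at most the highest acceptable price that she sees, with equality under a markdown. If her valuation is $v$, that price exceeds $u<v$ with probability $1-e^{-\lambda(\tau(u)-\tau(v))}$. Its expectation is therefore

$$\bar R(\tau)=\iint_{0<u<v}\big(1-e^{-\lambda(\tau(u)-\tau(v))}\big)\varphi(v)\,du\,dv. \tag{12}$$

If $V\ge B$ and she has exactly two checks, at times $r<t$, her payment falls short of that price by $(p_t-p_r)^+$. Hence

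$$R(p)\le\bar R(\tau)-D(B)\lambda^2e^{-\lambda T}I(p), \tag{13}$$

with equality for markdowns.

The possible functions $\tau$ are the nonincreasing right-continuous functions with values in $[0,T]$ that vanish on $[B,\infty)$. Each comes from a markdown path. They form a convex set, which is compact in $L^2[0,B]$ by Helly's selection theorem. So some markdown attains $R^*$.

**Step 2: Derivatives.** The derivative of $\bar R$ at $\tau$ in a direction $\eta$ that vanishes on $[B,\infty)$ is

$$\lambda\iint_{0<u<v}e^{-\lambda(\tau(u)-\tau(v))}\big(\eta(u)-\eta(v)\big)\varphi(v)\,du\,dv. \tag{14}$$

The second derivative is the same expression with $-\lambda^2$ in front and $\eta(u)-\eta(v)$ squared. The region $v>B$ shows that it is at most $-\lambda^2e^{-\lambda T}D(B)\|\eta\|^2$. Boundedness of $\varphi$ shows that it is at least $-C\|\eta\|^2$. In particular, the maximizer is unique.

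We have $\tau(u)-\tau(v)=\int_0^T\mathbf 1\{u<p_t\le v\}\,dt$. So the derivative at $\tau^*$ in the direction $\tau-\tau^*$ equals $\int_0^T(M(p_t)-M(p^*_t))\,dt$. It is nonpositive for every $p$. Taking $p$ constant at a maximizer of $M$ gives $g(p^*_t)=0$ for almost all $t$, and then for all $t$ by one-sided continuity. The derivative therefore equals $-\int_0^Tg(p_t)\,dt$. Taylor's formula and (13) give (7) and the first bound in (8).

Writing $M(x)$ as a double integral over $u<x\le v$ gives

$$\lambda e^{-\lambda T}xD(x)\le M(x)\le\lambda xD(x). \tag{15}$$

Every zero $x$ of $g$ thus satisfies $xD(x)\ge e^{-\lambda T}D(1)$. By (4) it lies in $[c,\bar p]$.

**Step 3: First-order condition.** Fix $t$ and put $x=p^*_t$, so that $\tau^*(x)\le t\le\tau^*(x-)$. The function

$$h(s)=e^{-\lambda s}b(x)-e^{\lambda s}a(x)\varphi(x)$$

is decreasing. The right and left derivatives of $M$ at $x$ are $\lambda h(\tau^*(x))$ and $\lambda h(\tau^*(x-))$. Since $x$ is an interior maximizer,

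$$0\ge h(\tau^*(x))\ge h(t)\ge h(\tau^*(x-))\ge0.$$

Hence $h(t)=0$, that is,

$$2\lambda t=\log\frac{b}{a\varphi}(p^*_t). \tag{16}$$

By Lemma 1, the function $\log(b/(a\varphi))$ is $C$-Lipschitz on $[c,\bar p]$. This proves (10). Fubini's theorem applied to (6) gives

$$D(p^*_t)-\sigma_t=e^{-\lambda t}b(p^*_t),\qquad p^*_t-\kappa_t=e^{\lambda t}a(p^*_t).$$

With these identities, (16) becomes (9).

**Step 4: Quadratic loss in the path.** Let $(\mathcal Ay)_t=\int_0^t\lambda e^{-\lambda(t-r)}y_r\,dr$. This is a bounded operator on $L^2[0,T]$, with $\sigma=\mathcal AD(p^*)$ and $\kappa=\mathcal A^*p^*$. Under a markdown $p$, the density of the purchase time is $\lambda(D(p)-\mathcal AD(p))$. Hence $R(p)=\lambda\langle p,D(p)-\mathcal AD(p)\rangle$.

Put $d=p-p^*$ and $\Delta=D(p)-D(p^*)=-\varphi(p^*)d+O(d^2)$. Then

$$\frac{R(p)-R^*}{\lambda}=\langle d,D(p^*)-\sigma\rangle+\langle p^*-\kappa,\Delta\rangle+\langle d,\Delta-\mathcal A\Delta\rangle.$$

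The terms linear in $d$ cancel by (9), and the rest is $O(\|d\|^2)$. $\square$

*Proof of Proposition 2.* (i) In (14), the region $v>B$ depends on demand only through $D(B)$. Passing from one market to the other therefore changes (14) by at most $C\epsilon\|\eta\|$. Integrating along the segment from $\hat\tau$ to $\tau^*$ gives

$$c\|\hat\tau-\tau^*\|^2\le L(\hat p)\le(R-\hat R)(p^*)-(R-\hat R)(\hat p)\le C\epsilon\|\hat\tau-\tau^*\|.$$

This proves the first two bounds. Apply them to the optimal path of the second market. By (5), the functions $a$ and $b$, and hence $M$ and $g$, change by at most $C\epsilon$ uniformly.

(ii) For $\sigma\in[0,1]$, define

$$\Phi(x,\sigma)=x-\Big(1-\frac{\sigma}{D(x)}\Big)^+\frac{D(x)}{\varphi(x)}.$$

The factor $(1-\sigma/D)^+$ is nonincreasing in $x$ and lies in $[0,1]$, and $(D/\varphi)'\le1-\alpha$. So $\Phi$ increases in $x$ at rate at least $\alpha$, and

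$$\alpha|x-x'|\le|\Phi(x,\sigma)-\Phi(x',\sigma')|+C|\sigma-\sigma'|. \tag{17}$$

Equation (9) says that $\Phi(p^*_t,\sigma_t)=\kappa_t$. Since $\sigma_t$ and $\kappa_t$ are Lipschitz in $t$, so is $p^*$.

The second market satisfies $\hat\Phi(\hat p_t,\hat\sigma_t)=\hat\kappa_t$, and $|\hat\Phi-\Phi|\le C\epsilon$. By (6),

$$|\hat\sigma_t-\sigma_t|+|\hat\kappa_t-\kappa_t|\le C\epsilon+C\|\hat p-p^*\|_{L^1}.$$

The last norm is the area between two monotone graphs, so it equals $\|\hat\tau-\tau^*\|_{L^1}\le C\epsilon$. Now (17) gives $|\hat p_t-p^*_t|\le C\epsilon$. $\square$

## B Statistical Guarantees

*Proof of Proposition 3.* (i) Regard $w_j=(s\mapsto w_s(X_j))$ as an element of the Sobolev space $\mathcal H=H^2[-KB,KB]$. This Hilbert space embeds continuously in $C^1$, and $\mathbb E\|w_j\|_{\mathcal H}^4<\infty$ by Assumption 1. For independent centered $\mathcal H$-valued variables $y_j$, expanding the fourth power gives

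$$\mathbb E\Big\|\sum_jy_j\Big\|_{\mathcal H}^4\le\sum_j\mathbb E\|y_j\|_{\mathcal H}^4+3\Big(\sum_j\mathbb E\|y_j\|_{\mathcal H}^2\Big)^2. \tag{18}$$

Put $\bar\Psi_q=N^{-1}\sum_jw_j\mathbf 1\{V_j\ge q\}$. Let $\chi_j$ indicate that customer $j$ has a check during the probe. Because the policy is a markdown, every earlier buyer has $V_j\ge q$. Hence

$$\hat\Psi-\bar\Psi_q=\frac1{N\rho}\sum_{j\in A}(\chi_j-\rho)w_j,$$

where $A$ is the set of customers with $V_j\ge q$ who remain at time $t$. Given all features, all valuations and the past, the $\chi_j$ are independent Bernoulli variables with mean $\rho$. By (18),

$$\mathbb E\|\hat\Psi-\bar\Psi_q\|_{\mathcal H}^4\le C\,\frac{N\rho+(N\rho)^2}{(N\rho)^4}\le\frac C{(n\ell)^2}.$$

Since $q$ depends on the data, we bound $\bar\Psi_x-\Psi_x$ uniformly in $x$. By (3), $\mathbb E\bar\Psi_x=\Psi_x$. Symmetrization [17, Lemma 2.3.1] with independent random signs $\varepsilon_j$ gives

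$$\mathbb E\sup_x\|\bar\Psi_x-\Psi_x\|_{\mathcal H}^4\le\frac{16}{N^4}\,\mathbb E\sup_x\Big\|\sum_j\varepsilon_jw_j\mathbf 1\{V_j\ge x\}\Big\|_{\mathcal H}^4.$$

Condition on the customers and order them by decreasing valuation. The sums on the right are then values of a martingale. Doob's maximal inequality and (18) bound the right side by $C/N^2$.

(ii) Put $E=e+e^\circ$ and $h=q-q^\circ$. The true instance is a candidate in the fit, so

$$\|\hat D(x-\hat\beta\,\cdot)-D(x-\beta\,\cdot)\|_{C^1}\le CE\qquad\text{for }x\in\{q,q^\circ\}. \tag{19}$$

Evaluate (19) at $x=q$, $s=h/\hat\beta$, and at $x=q^\circ$, $s=0$. Both evaluations involve $\hat D(q^\circ)$, so

$$|D(q-h\beta/\hat\beta)-D(q-h)|\le CE.$$

The lower bound on $\varphi$ gives $|\beta/\hat\beta-1|\le CE/h$.

For $y\in[0,B]$, put $y'=q-(q-y)\beta/\hat\beta$, so that $|y'-y|\le CE/h$. Evaluating (19) at $x=q$, $s=(q-y)/\hat\beta$ gives

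$$|\hat D(y)-D(y')|+|\hat\beta\hat\varphi(y)-\beta\varphi(y')|\le CE.$$

The claim follows because $\varphi$ and $\varphi'$ are bounded. $\square$

## C Full Regret Proofs

By Lemma 2 it suffices to bound $\mathbb EL(p)$.

### C.1 Arbitrary noise

*Proof of Theorem 1(i).* Propositions 2(i) and 3 give $\mathbb EL(\hat p)\le C/(n\ell)$. The posted path differs from $\hat p$ only on $[0,2\ell]$, where a customer checks with probability at most $2\lambda\ell$. Hence $\mathbb EL(p)\le2\lambda B\ell+C/(n\ell)\le Cn^{-1/2}$. $\square$

### C.2 Regular demand

*Proof of Theorem 1(ii).* Let $e_k$ be the error of probe $k$. Let $\xi_0$ be $C$ times the sum of the two opening errors, and put $\xi_k=C(e_{k-1}+e_k)/t_k$ for $k\ge1$. By Propositions 2(ii) and 3(ii), we may choose $C$ so that the first plan is uniformly within $\xi_0$ of $p^*$, and any plan fitted at $t_k$ is within $\xi_k$.

We have $n\ell=\delta^{-2}$ and $n\ell_k=2^{-k/2}\delta^{-4}/4\ge1$. Proposition 3(i) therefore gives

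$$(\mathbb E\xi_k^4)^{1/4}\le C\delta\,2^{-3k/4}. \tag{20}$$

Put $\Xi=\delta+\sum_k\xi_k$. Then $\mathbb E\Xi^4\le C\delta^4$.

**Step 1: A bound at all times.** Let $t>2\ell$. The price $p_t$ is the infimum of $B-1$ and of plan values at times $r\le t$. Each such plan value is at least $p^*_r-\Xi\ge p^*_t-\Xi$. Outside the probes, $p_t$ is at most the current plan value. During probe $k$, the price is constant while $p^*$ falls by at most $C\ell_k$. Hence

$$|p_t-p^*_t|\le C_1\Xi\qquad\text{for }t>2\ell, \tag{21}$$

for some $C_1\ge1$.

**Step 2: Later refits take place.** By (10) and (21),

$$q_{k-1}-q_k\ge c_*t_k/2-2C_1\Xi.$$

Put $C_2=\max\{2,8C_1/c_*\}$. The policy thus refits at every $t_k\ge C_2\Xi$.

**Step 3: Early errors disappear.** Let $t>4C_2\Xi$ lie in $(t_k,t_{k+1}]$. Then $t_{k-1}>C_2\Xi$, so the policy refitted at both $t_{k-1}$ and $t_k$. By (10), every plan value used up to time $t_{k-1}$ is at least

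$$p^*_{t_{k-1}}-\Xi\ge p^*_t+c_*t_{k-1}-\Xi\ge p^*_t.$$

Only the last two plans can therefore push $p_t$ below $p^*_t$. Consequently,

$$|p_t-p^*_t|\le\xi_{k-1}+\xi_k+C\ell_{k+1}\mathbf 1\{t\text{ lies in probe }k+1\}.$$

**Step 4: Summation.** Use the bound $B$ on $[0,2\ell]$, the bound (21) up to time $4C_2\Xi$, and Step 3 afterward. This gives

$$\|p-p^*\|^2\le C\Xi^3+C\sum_k\big(t_k\xi_k^2+\ell_k^3\big).$$

By (20), $t_k\mathbb E\xi_k^2\le C\delta^32^{-k/2}$. So the right side has expectation at most $C\delta^3$. By (8), the regret is at most $Cn\delta^3=Cn^{2/5}$. $\square$

### C.3 Unknown attention rate

*Proof of Theorem 1(iii).*

**Step 1: Estimating $\lambda$.** Let $A_k$ be the number of remaining customers with $V\ge q_k$ at the start of stage $k$. It counts every customer with $V\ge B$ who never checks. So $A_k\ge cn$ except with probability $e^{-cn}$.

Put $\rho_k=1-e^{-\lambda u_k}$. Given the valuations and the past, $Y_1$ and $Y_2$ are binomial with means $A_k\rho_k$ and $A_k\rho_ke^{-\lambda u_k}$. On $\{A_k\ge cn\}$, Chernoff's bound shows that both have relative error at most $C\sqrt{\log n/(nu_k)}=o(1)$, except with probability $n^{-2}$. Therefore, except with probability $C/n$, all stages satisfy

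$$|\hat\lambda_k-\lambda|\le C\sqrt{\frac{\log n}{nu_k^3}}=C2^{-3k/2}.$$

**Step 2: Estimating the gaps.** If the opening outputs are computed with the true $\lambda$, Proposition 3(i) shows that their errors are at most $n^{-1/6}$, except with probability $Cn^{-2/3}$. Replacing $\lambda$ by any $\hat\lambda\in[\lambda_1,\lambda_2]$ changes an output in $C^1$ by at most

$$C|\hat\lambda-\lambda|\cdot\frac1{N\rho}\sum_{j\le N}\chi_j\|w_j\|_{\mathcal H}.$$

The last factor has bounded mean and variance at most $C/(n\ell)$. So it is at most $C$, except with probability $Cn^{-2/3}$.

Work on the intersection of these events. By Proposition 3(ii), the market fitted in stage $k$ has $\epsilon\le C(n^{-1/6}+2^{-3k/2})$. For large $C_0$, Proposition 2(i) then gives $\|\hat g_k-g\|_\infty\le r_k$. Since $g(p^*_0)=0$, induction shows that

$$q_{k+1}\ge p^*_0\qquad\text{and}\qquad g(q_{k+1})\le2r_k.$$

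**Step 3: The loss.** The stages end at a time $t^\dagger\le Cn^{-1/6}$, and

$$\int_0^{t^\dagger}g(p_t)\,dt\le C(\ell+u_0)+C\sum_{k<k^*}u_kr_k\le Cu_0.$$

The last fit has $\epsilon\le Cn^{-1/6}$, because $2^{-3k^*/2}\le n^{-1/4}\sqrt{\log n}$. Since $q_{k^*}\ge p^*_0$, the path $p^*$ is feasible in the final optimization. Proposition 2(i) and (7) give

$$\int_0^Tg(\hat p_t)\,dt+\|\hat\tau-\tau^*\|^2\le Cn^{-1/3}.$$

The posted path equals $\hat p$ after $t^\dagger$, so $\|\tau-\hat\tau\|_\infty\le t^\dagger$. The first bound in (8) now gives $L(p)\le Cu_0$. The excluded events add at most $Cn^{-2/3}$ to $\mathbb EL(p)$. The regret is thus at most $Cnu_0=Cn^{2/3}\log^{1/3}n$. $\square$

### C.4 Choosing the feature

Let $V=X^\top\theta+\varepsilon$ with $X\in\mathbb R^d$ and $1/K\le\|\theta\|_\infty\le K$. Suppose that $\varepsilon$ is independent of $X$ and satisfies the conditions on $W$ in (2). Suppose also that each coordinate satisfies Assumption 1 given the others. Call a signed coordinate $\pm X_i$ *good* if $\pm\theta_i\ge\|\theta\|_\infty/2$. After enlarging $K$, and $B$ with it, Theorem 1 applies with any good coordinate as $Z$.

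From the first probe, compute $\hat\Psi'(0)$ for each coordinate. Identity (3) and Proposition 3(i) hold for any coefficient, so this estimates $\theta_i\varphi(B)$. Choose the coordinate with the largest absolute estimate, with the sign of that estimate. The choice does not depend on the value of $\lambda$ used in (11). It is good except with probability $C(n\ell)^{-2}\le Cn^{-4/5}$.

When a given coordinate is chosen, the path equals that of the policy that always uses this coordinate. Since $L\ge0$, the regret is at most $d$ times the bound of Theorem 1, plus $Cn^{1/5}$. The three rates are unchanged.

## D Lower Bounds

### D.1 Stretched markets

Let $W_0$ be standard logistic and independent of $X$, and let $D_0$ be the demand curve of $Z+W_0$. A convolution of log-concave densities is log-concave. So $D_0$ is log-concave, regular and exponentially decaying. The logistic survival function $S$ satisfies $|S''|\le|S'|\le S$, and convolution gives

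$$|D_0''|\le|D_0'|\le D_0. \tag{22}$$

A *base market* has $\beta=1$, with $W$ independent of $X$ and distributed as a mixture of translates of $W_0$. The hazard rate of such a $W$ is at most one. We take $K$ large enough that the base markets used below satisfy (2) strictly.

For $x_0\in(0,B)$ and small $\delta>0$, the *stretch about $x_0$* has valuations

$$V^\delta=x_0+\frac{V-x_0}{1-\delta}.$$

It belongs to $\mathcal C$, with coefficient $1/(1-\delta)$. A superscript $\delta$ refers to this market, and $p^\delta$ is its optimal path. Write $\tilde x=(1-\delta)x+\delta x_0$. Then $V^\delta\ge x$ exactly when $V\ge\tilde x$.

We first describe the law of the observations. Put $H_v(t)=\int_0^t\mathbf 1\{p_r\le v\}\,dr$. Given the history, the remaining customers are independent, with their original law reweighted by $e^{-\lambda H_V(t)}$. If $N_t$ customers remain just before $t$, purchases with features $x$ have intensity

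$$\nu_t(x)=N_t\lambda\,\frac{y_t(x)}{Q_t},\qquad y_t(x)=\mathbb E\big[\mathbf 1\{V\ge p_t\}e^{-\lambda H_V(t)}\mid X=x\big],\qquad Q_t=\mathbb Ee^{-\lambda H_V(t)} \tag{23}$$

with respect to $dt\,F(dx)$. The path is held fixed in these expectations.

Suppose a second market has intensity $\nu'$. By the likelihood formula for marked point processes [8], the relative entropy of the two histories up to a stopping time $\zeta\le T$ is

$$\mathrm{KL}_\zeta=\mathbb E\int_0^\zeta\!\!\int\Big(\nu\log\frac\nu{\nu'}-\nu+\nu'\Big)\,dF\,dt.$$

We have $\int\nu_t\,dF\le n\lambda$. So if $|\nu'_t/\nu_t-1|\le\Delta_t\le1/2$ for all $x$, then

$$\mathrm{KL}_\zeta\le Cn\,\mathbb E\int_0^\zeta\Delta_t^2\,dt. \tag{24}$$

**Lemma 3 (Information).** *For any policy, a base market and its stretch satisfy*
$$\mathrm{KL}_\zeta\le Cn\delta^2\,\mathbb E\int_0^\zeta(p_t-x_0)^2\,dt.$$

*Proof.* The stretched intensity is (23) for the base market with $p$ replaced by $\tilde p$. Put $d_t=|\tilde p_t-p_t|=\delta|p_t-x_0|$ and $S_x(v)=\mathbb P(V\ge v\mid X=x)$.

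The hazard bound gives $|S_x(\tilde p_t)-S_x(p_t)|\le Cd_tS_x(p_t)$. It also shows that the conditional density of $V$ on $[p_t,\infty)$ is at most $S_x(p_t)$. Replacing $p$ by $\tilde p$ changes $H_V(t)$ by at most the time during which $V$ lies between $p_r$ and $\tilde p_r$. Hence

$$|y^\delta_t(x)-y_t(x)|\le CS_x(p_t)\Big(d_t+\int_0^td_r\,dr\Big),\qquad|Q^\delta_t-Q_t|\le C\int_0^td_r\,dr.$$

Also $y_t(x)\ge e^{-\lambda T}S_x(p_t)$ and $Q_t,Q_t^\delta\ge e^{-\lambda T}$. So (24) applies with $\Delta_t=C(d_t+\int_0^td_r\,dr)$ when $\delta$ is small. The Cauchy–Schwarz inequality completes the proof. $\square$

**Lemma 4 (Shift in opportunity cost).** *Put $\tilde\kappa=(1-\delta)\kappa^\delta_0+\delta x_0$. For small $\delta$,*
$$\tilde\kappa\ge\kappa_0+e^{-\lambda T}\delta x_0.$$

*Proof.* We use the lattice argument of Topkis [15]. Let $\Sigma(p)$ be the purchase probability under $p$ in the base market. Then

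$$(1-\delta)R^\delta(p)=R(\tilde p)-\delta x_0\Sigma(\tilde p).$$

So $q=(1-\delta)p^\delta+\delta x_0$ is the unique maximizer of $R-\delta x_0\Sigma$ among markdowns with values in $[\delta x_0,(1-\delta)B+\delta x_0]$. For small $\delta$, this interval contains the range of $p^*$.

The integrand in (12) is a concave function of $\tau(u)-\tau(v)$, so it is supermodular in the pair $(\tau(u),\tau(v))$. Maxima and minima of markdown paths correspond to maxima and minima of their functions $\tau$. Hence

$$R(q\vee p^*)+R(q\wedge p^*)\ge R(q)+R(p^*).$$

Optimality of $p^*$ gives $R(q\vee p^*)\ge R(q)$. Higher prices sell less, so $\Sigma(q\vee p^*)\le\Sigma(q)$. Uniqueness now forces $q\ge p^*$. Finally, (6) gives

$$\tilde\kappa=\int_0^T\lambda e^{-\lambda t}q_t\,dt+e^{-\lambda T}\delta x_0\ge\kappa_0+e^{-\lambda T}\delta x_0.\qquad\square$$

We record one more identity. Since $\kappa_0=\int_0^B(1-e^{-\lambda\tau^*})\,du$,

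$$a(x)=x-\kappa_0+\int_x^B(1-e^{-\lambda\tau^*})\,du,\qquad b(x)=D(x)+\int_x^B(e^{\lambda\tau^*}-1)\varphi\,dv.$$

In every market, therefore,

$$0\le M(x)-\lambda(x-\kappa_0)D(x)\le C\tau^*(x)\qquad\text{for }x\in[0,B]. \tag{25}$$

### D.2 Arbitrary noise

**Lemma 5 (An unused price with zero gap).** *For large $K$, there are a base market and prices $\bar x<x_1<x_0\le\bar p$ such that $\tau^*(\bar x)=0$, $g(x_0)=0$, and $g(x)\ge c(x-x_0)^2$ on $[x_1,B]$.*

*Proof.* For a large number $\Lambda$, put $\bar x=\Lambda^{1/3}$ and $\bar\eta=\Lambda^{-1/2}$. For $0\le\eta\le\bar\eta$, add $\Lambda$ to $W_0$ with probability $\eta$. The demand curve is

$$D_\eta(x)=(1-\eta)D_0(x)+\eta D_0(x-\Lambda).$$

We choose $\Lambda$ depending only on $D_0,\lambda,T$, and then choose $K$. Since $\Lambda D_{\bar\eta}(\Lambda)\ge\Lambda^{1/2}D_0(0)>1$, condition (4) forces $\Lambda\le\bar p$.

Put $h_0=e^{-\lambda T}D_0(1)$. By (15), every zero $x$ of the gap $g_\eta$ satisfies $xD_\eta(x)\ge h_0$. For large $\Lambda$, three facts follow.

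- The point $\bar x$ is never a zero, since $\bar xD_\eta(\bar x)\le\bar xD_0(\bar x)+\Lambda^{-1/6}<h_0$.
- For $\eta=0$, all zeros lie below $\bar x$.
- For $\eta=\bar\eta$, all zeros lie above $\bar x$. Indeed, (15) bounds $M$ on $[0,\bar x]$ independently of $\Lambda$, while $M(\Lambda)\ge\lambda e^{-\lambda T}\Lambda^{1/2}D_0(0)$.

By Proposition 2(i), $g_\eta$ is continuous in $\eta$ in the uniform norm, and $\tau^*_\eta$ is continuous in $L^2$. So there is a smallest $\eta_*>0$ for which $g_\eta$ has a zero in $[\bar x,B]$. For $\eta<\eta_*$, the function $\tau^*_\eta$ vanishes on $[\bar x,B]$. By continuity, so does $\tau^*_{\eta_*}$. Take the market $\eta_*$, and let $x_0>\bar x$ be the largest zero of its gap.

By (25), $M(x)=\lambda(x-\kappa_0)D(x)$ on $[\bar x,B]$. At the interior maximizer $x_0$, we have $D=(x_0-\kappa_0)\varphi$. Hence $\varphi(x_0)\ge h_0/x_0^2$, and

$$M''(x_0)=-\frac\lambda\varphi\big(\varphi^2+(D')^2-DD''\big).$$

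The component $E=\eta_*D_0(\cdot-\Lambda)$ is log-concave, so $(E')^2\ge EE''$. Together with (22), this gives $(D')^2-DD''\ge-2D_0$. The expression in parentheses is thus at least $h_0^2x_0^{-4}-2D_0(x_0)$. This is positive for large $\Lambda$, because $x_0>\Lambda^{1/3}$ and $D_0$ decays exponentially.

So $g''(x_0)>0$, and $g$ has no zero above $x_0$. Any $x_1<x_0$ sufficiently close to $x_0$ has the required properties. $\square$

*Proof of Theorem 2(i).* Take the market of Lemma 5 and its stretch about $x_0$, with $\delta=n^{-1/4}$. Put $x_2=(x_1+x_0)/2$ and $m=\tau^\delta(x_2)$, the time that $p^\delta$ spends above $x_2$.

**Step 1: $m\ge c\delta$.** We may assume $m<T$. The price $z=p^\delta_m$ satisfies $z\le x_2$ and $\tau^\delta(z)\le m$, and it maximizes $M^\delta$. Apply (25) in the stretched market to the inequality $M^\delta(z)\ge M^\delta(x_0)$. Since $(1-\delta)(x-\kappa^\delta_0)D^\delta(x)=(\tilde x-\tilde\kappa)D(\tilde x)$, we obtain

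$$(\tilde z-\tilde\kappa)D(\tilde z)\ge(x_0-\tilde\kappa)D(x_0)-Cm.$$

In the base market, (25) and $g(x_0)=0$ give

$$(\tilde z-\kappa_0)D(\tilde z)\le(x_0-\kappa_0)D(x_0).$$

Subtracting yields

$$(\tilde\kappa-\kappa_0)\big(D(\tilde z)-D(x_0)\big)\le Cm.$$

The first factor is at least $c\delta$ by Lemma 4. The second is at least $c$, because $x_0-\tilde z\ge(1-\delta)(x_0-x_2)$.

**Step 2: Testing.** Let $\zeta=\tau(x_1)$ be the time at which the policy first falls to $x_1$ or below, or $T$ if it never does. Lemmas 3 and 5 and inequality (7) give

$$\mathrm{KL}_\zeta\le C\delta^2\,n\,\mathbb EL(p).$$

If $\mathrm{KL}_\zeta>1/2$, the regret in the base market is at least $c\delta^{-2}=c\sqrt n$. Otherwise, Pinsker's inequality gives

$$\mathbb P(\zeta\ge m/2)+\mathbb P^\delta(\zeta<m/2)\ge1/2.$$

If $\zeta\ge m/2$, then $\tau-\tau^*\ge m/2$ on $[\bar x,x_1]$. If $\zeta<m/2$, then $\tau^\delta-\tau\ge m/2$ on $[x_1,x_2]$. By (7), one of the two markets has regret at least $cnm^2\ge c\sqrt n$. $\square$

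### D.3 Regular demand

**Lemma 6 (Cost of early price variation).** *In a regular market, $g(x)\ge c(x-p^*_0)^2$ for $x\ge p^*_0$. For every path and every $t_0\le T$,*
$$\int_0^{t_0}(p_t-p^*_0)^2\,dt\le C_3\big(L(p)+t_0^3\big),$$
*where $C_3$ is common to all regular markets.*

*Proof.* At $t=0$, equation (9) reads $\psi(p^*_0)=\kappa_0$. For $x>p^*_0$, (25) therefore gives

$$g'(x)=\lambda\varphi(x)\big(\psi(x)-\psi(p^*_0)\big)\ge c(x-p^*_0).$$

This proves the first claim. With (7), it handles the times at which $p_t\ge p^*_0$.

Now let $r\le t_0$ and $h=p^*_0-p_r>0$. Since $p^*$ is Lipschitz, $\tau^*(u)\ge c(p^*_0-u)$ on $[0,p^*_0]$. Put $I_r=\int_r^T(p_t-p_r)^+dt$. Then

$$I_r\ge\int_{p_r}^{p^*_0}\big(\tau(u)-t_0\big)\,du\ge ch^2-ht_0-h^{1/2}\|\tau-\tau^*\|.$$

Young's inequality gives $h^2\le C(I_r+t_0^2+\|\tau-\tau^*\|^{4/3})$. Integrate over these times $r$ and apply (7). The result is at most $C(L+t_0^3+t_0L^{2/3})\le C(L+t_0^3)$. $\square$

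*Proof of Theorem 2(ii).* Take the base market $D_0$ and its stretch about $x_0=p^*_0$. Both are regular. In the stretched market, (9) at $t=0$ reads

$$\psi\big((1-\delta)p^\delta_0+\delta x_0\big)=\tilde\kappa,$$

where $\psi$ is the base virtual value. Also $\psi(x_0)=\kappa_0$, and $\psi$ is increasing and Lipschitz. Lemma 4 therefore gives $p^\delta_0-x_0\ge c_1\delta$ for some $c_1>0$.

Let $t_0=c_2\delta$, with $c_2\le1$ to be chosen, and define

$$Y=\int_0^{t_0}(p_t-x_0)^2\,dt,\qquad Y^\delta=\int_0^{t_0}(p_t-p^\delta_0)^2\,dt.$$

Every path satisfies $Y+Y^\delta\ge2y$, where $y=c_1^2\delta^2t_0/4$.

Take $\delta=c_3n^{-1/5}$. If $\mathbb EL(p)>\delta^3$ in the base market, we are done. Otherwise, Lemmas 3 and 6 give $\mathrm{KL}_{t_0}\le Cn\delta^5$, which is at most $1/2$ for small $c_3$. By Pinsker's inequality,

$$\mathbb EY+\mathbb E^\delta Y^\delta\ge y\big(\mathbb P(Y\ge y)+\mathbb P^\delta(Y<y)\big)\ge y/2.$$

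Applying Lemma 6 in both markets gives

$$\mathbb EL(p)+\mathbb E^\delta L^\delta(p)\ge\Big(\frac{c_1^2c_2}{8C_3}-2c_2^3\Big)\delta^3.$$

The coefficient is positive for small $c_2$. One of the two markets therefore has regret at least $cn\delta^3\ge cn^{2/5}$. The argument did not use monotonicity of the policy. $\square$

### D.4 Unknown attention rate

*Proof of Theorem 2(iii).* The first market has demand $D_0$ and rate $\lambda_1$. The second has rate $\lambda_2$, and each $W_0$ is independently replaced by $-\infty$ with probability $1-\lambda_1/\lambda_2$. Its demand is $(\lambda_1/\lambda_2)D_0$. Both markets lie in $\mathcal C_{\rm reg}$ for large $K$.

**Step 1: The opening prices differ.** In each market, use $\lambda t$ as the time variable. In the second, also divide $\sigma$ by $\lambda_1/\lambda_2$. By (6) and (9), both optimal paths then solve

$$\dot\sigma=D_0(p)-\sigma,\qquad\dot\kappa=\kappa-p,\qquad\Phi(p,\sigma)=\kappa,\qquad\sigma_0=0,$$

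where $\Phi$ is built from $D_0$. The time intervals are $[0,\lambda_1T]$ and $[0,\lambda_2T]$.

Equal opening prices would give equal values of $\kappa_0$. By (17) and Grönwall's inequality, the solutions would then agree on $[0,\lambda_1T]$. But at time $\lambda_1T$, $\kappa$ is zero in the first market and positive in the second. So the opening prices differ. Let $\mathbb P_-$ and $\mathbb P_+$ refer to the markets with the lower and the higher opening price, and let $x_1$ be the midpoint of the two prices.

**Step 2: Testing.** By (23), both intensities equal $N_t\lambda_1S_x(p_t)(1+O(t))$, where $S_x$ is the conditional survival function of $Z+W_0$. By (24), $\mathrm{KL}_{t_0}(\mathbb P_-,\mathbb P_+)\le Cnt_0^3$ for small $t_0$. Choose $t_0=c(\log n/n)^{1/3}$ so that this is at most $\frac18\log n$. Let $A=\{p_{t_0}\le x_1\}$.

Suppose $\mathbb P_-(A)\le1/2$. Outside $A$, a markdown stays above $x_1$ throughout $[0,t_0]$. By Lemma 6 and (7), the regret under $\mathbb P_-$ is at least $cnt_0$, as required.

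Suppose instead that $\mathbb P_-(A)>1/2$. The data-processing inequality gives

$$\tfrac18\log n\ge\tfrac12\log\frac1{\mathbb P_+(A)}-\log2,$$

so $\mathbb P_+(A)\ge n^{-1/4}/4$. On $A$, we have $\tau\le t_0$ on $[x_1,B]$. In the market with the higher opening price, $\tau^*\ge c$ on a fixed interval above $x_1$. By (7), its loss on $A$ is at least $c$. Its regret is therefore at least $cn^{3/4}$, which exceeds the claimed bound. $\square$

## E Linear Regret

*Proof of Proposition 4.* The proof of Lemma 2 applies unchanged in all three cases.

(i) Let $D$ be the demand curve of $Z+W_0$. Since $xD(x)$ vanishes at zero and at infinity, there are prices $p_1>p_2>0$ with $p_1D(p_1)=p_2D(p_2)$. If the seller switches from $p_1$ to $p_2$ at time $\zeta$, revenue per customer is strictly concave in $\zeta$, with derivative

$$\lambda D(p_1)(p_1-p_2)e^{-\lambda\zeta}-\lambda\big(D(p_2)-D(p_1)\big)p_2e^{-\lambda(T-\zeta)}.$$

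The maximizer is $T/2$. A stretch about $p_1$ with a small fixed $\delta$ changes $D(p_2)$ but not $D(p_1)$, so it moves the maximizer. The sum of the two losses is thus at least a positive constant for every $\zeta$. The observations at $p_1$ have the same law in both markets, and hence so does $\zeta$. One of the two regrets is at least $cn$.

(ii), (iii) Take $\beta=1$, with $W$ independent of $X$, and a large fixed $\Lambda\le B$. In both of the following markets, $W=\Lambda$ with probability $1/2$.

- In market 1, $W=\Lambda/2$ otherwise.
- In market 2, $W=\Lambda/2+\sqrt\Lambda$ with probability $e^{-\sqrt\Lambda}/2$, and $W=-\infty$ with the remaining probability.

At prices above $3\Lambda/4$, the two markets generate observations with the same law. In case (ii), only customers with $W=\Lambda$ can buy at such prices. In case (iii), the exponential tail makes the two demand curves equal there. So $\zeta=\tau(3\Lambda/4)$ has the same law in both markets.

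Measure revenue in units of $\Lambda$, and let $o(1)$ refer to $\Lambda\to\infty$. Put $R_0=(1-e^{-\lambda T})/2$.

In market 2, the constant price $\Lambda-\sqrt\Lambda$ earns $R_0-o(1)$. Under the policy, a customer whose first check comes after $\zeta$ pays at most $3/4$. The loss is thus at least

$$\tfrac18\big(e^{-\lambda\zeta}-e^{-\lambda T}\big)-o(1).$$

In market 1, the policy's path earns at most $R_0+\lambda(T-\zeta)/4+o(1)$. Posting $\Lambda-\sqrt\Lambda$ and then $\Lambda/2-\sqrt\Lambda$, each for time $T/2$, earns $R_0+(1-e^{-\lambda T/2})^2/4-o(1)$. The loss is thus at least

$$\tfrac14\big(1-e^{-\lambda T/2}\big)^2-\tfrac14\lambda(T-\zeta)-o(1).$$

For large $\Lambda$, the positive parts of these two bounds have a sum bounded away from zero over $\zeta\in[0,T]$. Losses are nonnegative, so taking expectations shows that one of the two regrets is at least $cn$. $\square$
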